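\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries On polyhedral cones, Douglas--Rachford stops\\ in bounded time or never}
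\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dao, Dressler, Liao and Roshchina showed that, for two closed convex cones in the plane, the Douglas--Rachford method stops after a uniformly bounded number of steps whenever its operator has a nonzero fixed point. We obtain a uniform and explicit bound for two polyhedral cones in any dimension $d$. There is a number $N$, independent of the starting point, such that every orbit either stops by step $N+1$ or never stops. All orbits stop exactly when the smallest faces containing the intersection of the cones meet at right angles.

For cones given by integer inequalities with coefficients bounded by $\Delta$, we prove that $N=O(d^5\kappa^2\log(2d\Delta))$, where $\kappa$ is a linear regularity constant. The factor $\kappa^2\log\Delta$ is attained already in $\R^3$. An example with two circular cones in $\R^3$ shows that polyhedrality, which is automatic in the plane, cannot be dropped.
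\end{abstract}

\section{Introduction}

The Douglas--Rachford method \cite{DR56,LM79} looks for a common point of two closed convex sets by iterating the average of the identity and a composition of two reflections. It often arrives at an exact solution after finitely many steps. For two closed convex cones in the plane, Dao, Dressler, Liao and Roshchina \cite[Theorem~2.2]{DDLR} proved more: if the operator has a nonzero fixed point, then a single number of steps suffices for all starting points. Their argument uses maps of the circle and does not estimate this number in terms of the cones. They ask for a geometric characterization of finite convergence in higher dimensions.

Our aim is to carry the uniform bound to polyhedral cones in every dimension, under a condition that is necessary and sufficient, and to determine its size (Theorems~\ref{thm:main} and~\ref{thm:sharp}). The main tool holds for arbitrary closed convex cones. Once a subspace on which the operator is linear has been split off, the norm along an orbit can decrease only by a bounded factor after the first step (Theorem~\ref{thm:apex}).

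Earlier results in higher dimensions concern one orbit at a time. Spingarn \cite{Spi85} proved finite convergence for strictly feasible linear inequalities, and Lawrence and Spingarn \cite{LS87} studied fixed point iterations for nonexpansive piecewise isometries. Bauschke, Dao, Noll and Phan \cite{BDNP16} treated an affine subspace that meets the interior of a polyhedron; further sufficient conditions are in \cite{BD17}. For a subspace and the orthant, Pe\~na, Vera and Zuluaga \cite{PVZ} proved finite identification of the maximum supports without Slater's condition.

Liang, Fadili and Peyr\'e \cite{LFP} showed that on polyhedral problems an orbit with a nondegenerate limit eventually follows a linear recursion. For the related primal--dual hybrid gradient method on linear programs, Lu and Yang \cite{LY} bounded the time needed to identify the strictly complementary coordinates of a possibly degenerate limit (see also \cite{DILY}), and the recent preprint \cite{PDHG} shows that the other coordinates are identified as well. We therefore do not present the eventual linearity of an individual orbit as a new phenomenon. However, the time bounds in \cite{LFP,LY} involve a margin of nondegeneracy of the limit, which in general has no positive lower bound as the starting point varies. Our contribution is a bound that depends on neither the starting point nor the limit, together with matching examples.

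\medskip
Section~\ref{sec:main} states the results and their consequences. Section~\ref{sec:proof} proves Theorems~\ref{thm:main} and~\ref{thm:apex}, and Section~\ref{sec:examples} contains the two examples behind Theorem~\ref{thm:sharp}.

\medskip
Throughout, $\R^d$ carries the Euclidean inner product and norm, and $\log$ is the natural logarithm. We write $\Int C$ and $\ri C$ for the interior and relative interior of $C$, and $C^\ominus\coloneqq\{y:\ip{x}{y}\le0\text{ for all }x\in C\}$ for its polar cone. A convex cone is \emph{pointed} if it contains no line. A set is \emph{polyhedral at} a point if it agrees with a polyhedron near that point. For a map $T$ we put $\Fix T\coloneqq\{x:Tx=x\}$ and $\Ker T\coloneqq\{x:Tx=0\}$.

\section{The Douglas--Rachford Operator and the Main Results}\label{sec:main}

Let $P_C$ be the projection onto a nonempty closed convex set $C$, and let $R_C\coloneqq2P_C-\Id$. For closed convex sets $A,B\subseteq\R^d$ with a common point, put
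\[
R\coloneqq R_BR_A,\qquad T\coloneqq\tfrac12(\Id+R)=\Id-P_A+P_BR_A .
\]
The \emph{Douglas--Rachford operator} $T$ is firmly nonexpansive, and each orbit $(T^nx)_{n\in\N}$ converges to a fixed point. When $A$ and $B$ are cones,
\begin{equation}\label{eq:fix}
\Fix T=(A\cap B)+(A-B)^\ominus,\qquad (A-B)^\ominus=A^\ominus\cap(-B^\ominus).
\end{equation}
For these facts see \cite[Proposition~3.1, Corollary~3.9 and Theorem~3.13]{BCL04}. An orbit \emph{converges finitely} if it contains a fixed point.

\begin{definition}\label{def:UV}
The \emph{facial subspaces} of the pair $(A,B)$ are
\begin{align*}
U&\coloneqq\{h: c\pm\varepsilon h\in A\text{ for some }c\in A\cap B,\ \varepsilon>0\},\\
V&\coloneqq\{h: c\pm\varepsilon h\in B\text{ for some }c\in A\cap B,\ \varepsilon>0\}.
\end{align*}
They are the linear subspaces parallel to the smallest faces of $A$ and $B$ that contain $A\cap B$. We denote their Douglas--Rachford operator by $S\coloneqq\frac12(\Id+R_VR_U)$. The pair $(A,B)$ is \emph{right-angled} if $P_UP_V=P_VP_U$, that is, if all principal angles between $U$ and $V$ are $0$ or $\pi/2$.
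\end{definition}

For polyhedral cones, let $\kappa$ be the smallest number in $[1,+\infty)$ such that, for all $a\in A$ and $\alpha\in A^\ominus$,
\begin{equation}\label{eq:kappa}
\dist(a,A\cap B)\le\kappa\dist(a,B),\qquad
\dist\bigl(\alpha,A^\ominus\cap(-B^\ominus)\bigr)\le\kappa\dist(\alpha,-B^\ominus).
\end{equation}
It exists by Hoffman's error bound \cite{Hof52}.

\begin{theorem}\label{thm:main}
Let $A,B\subseteq\R^d$ be polyhedral cones. There is an $N\in\N$ such that
\begin{equation}\label{eq:linear}
T^{n+1}x=ST^nx\qquad\text{for all }x\in\R^d\text{ and all }n\ge N.
\end{equation}
Every orbit that converges finitely does so within $N+1$ steps. Furthermore:
\begin{enumerate}[(i)]
\item If $(A,B)$ is right-angled, then $T^{N+1}(\R^d)\subseteq\Fix T$.
\item If it is not, then finite convergence fails on a nonempty open set of starting points.
\item If $A$ and $B$ are defined by homogeneous linear inequalities with integer coefficients of absolute value at most $\Delta\ge1$, then one can take
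\[
N\le C\,d^5\,\kappa^2\log(2d\Delta),
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}
Every closed convex cone in $\R^2$ is polyhedral, and Theorem~\ref{thm:main} contains both parts of \cite[Theorem~2.2]{DDLR}. Indeed, if a planar pair is not right-angled, then $U$ and $V$ are distinct lines, and \eqref{eq:linear} gives $\Fix T\subseteq\Fix S=\{0\}$. So (i) applies whenever $\Fix T\ne\{0\}$. If $\Fix T=\{0\}$, then $T=S$ by Lemma~\ref{lem:conelocal}(iii) below, and we may take $N=0$. For $d\ge3$ a nonzero fixed point is no longer enough, as two oblique planes in $\R^3$ show.
\end{remark}

\begin{corollary}
Let $A,B\subseteq\R^d$ be polyhedral cones. Suppose that one of them meets the interior of the other, or that $A\cap B=\{0\}$ and one of them is pointed. Then $T^{N+1}(\R^d)\subseteq\Fix T$, with $N$ as in Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
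One of $U,V$ is $\R^d$ in the first case and $\{0\}$ in the second.
\end{proof}

The next corollary extends \cite[Corollary~2.5]{DDLR} and \cite[Theorem~3.7]{BDNP16}, and adds uniformity to both.

\begin{corollary}
Let $A,B\subseteq\R^d$ be closed convex sets that intersect and are polyhedral at every common point. All orbits converge finitely if and only if $(A,B)$ is right-angled. In that case the number of steps is bounded on every bounded set of starting points.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:local} below, each $f\in\Fix T$ is the centre of an open ball on which $T(f+h)=f+T_fh$. Here $T_f$ is the operator of two polyhedral cones with the same facial subspaces $U,V$. The ball is invariant under $T$. If the pair is not right-angled, then $T_f$ has an orbit that does not converge finitely, and scaling it gives such an orbit of $T$.

Suppose that the pair is right-angled and that $T^nx\to f$. Some power of $T$ maps a neighbourhood of $x$ into the ball around $f$. By Theorem~\ref{thm:main}(i), the number of steps is bounded on this neighbourhood. Compactness finishes the proof.
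\end{proof}

Theorem~\ref{thm:main} rests on the following result, which needs no polyhedrality.

\begin{theorem}\label{thm:apex}
Let $A,B\subseteq\R^d$ be closed convex cones. There are a subspace $E$ and a constant $c>0$ such that $E$ and $E^\perp$ are invariant under $T$, the map $T$ is linear on $E$, and
\[
T(u+y)=Tu+Ty,\qquad \|T^ny\|\ge c\,\|Ty\|\qquad(u\in E,\ y\in E^\perp,\ n\ge1).
\]
If $A$ or $B$ is pointed and has nonempty interior, then $E=\{0\}$.
\end{theorem}

Our last result shows what cannot be improved in Theorem~\ref{thm:main}. Taking products with $\R^{d-3}$ transfers it to every $d\ge3$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item For all integers $k\ge1$ and $m\ge\max\{k^8,2^{20}\}$, there is a right-angled pair of polyhedral cones in $\R^3$, with $\Delta=km$ and $k/2\le\kappa\le3k$, for which some orbit needs more than $\frac1{11}\kappa^2\log\Delta$ steps to reach $\Fix T$.
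\item There are two circular cones in $\R^3$ with a common interior point for which some orbit does not converge finitely.
\end{enumerate}
\end{theorem}

\section{Uniform finite convergence of the Douglas--Rachford method}\label{sec:proof}

We first construct the subspace $E$ and prove Theorem~\ref{thm:apex}. In the polyhedral case, it follows that within a bounded time each orbit either enters $E$ or comes close to a fixed point outside $E$. Near that point the method is governed by a new pair of cones whose subspace $E$ is strictly larger, and this can happen at most $d$ times. Gaining one dimension per stage is familiar from variable fixing in linear programming \cite{Tar86}.

\subsection{The linear part of the operator}

In this subsection and the next, $A$ and $B$ are arbitrary closed convex cones. By Moreau's orthogonal decomposition $x=P_Cx+P_{C^\ominus}x$, reflections in such cones preserve norms. They are also nonexpansive and positively homogeneous. Hence
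\begin{equation}\label{eq:R}
\|Rx\|=\|x\|\quad\text{and}\quad\ip{Rx}{Ry}\ge\ip{x}{y}\qquad(x,y\in\R^d).
\end{equation}
Substituting $x=Tx+(x-Tx)$ and $Rx=Tx-(x-Tx)$, and likewise for $y$, we obtain
\begin{equation}\label{eq:skew}
\ip{Tx}{y-Ty}+\ip{Ty}{x-Tx}\le0 .
\end{equation}
In particular $T(\R^d)\subseteq(\Ker T)^\ominus$; compare \cite[Proposition~3.4]{DDLR}. Define
\[
L\coloneqq\{x:R(-x)=-Rx\},\qquad E\coloneqq\{x:T^jx\in L\text{ for all }j\ge0\}.
\]

\begin{lemma}\label{lem:E}
The sets $L$ and $E$ are subspaces, and $x\in E$ if and only if $x,Tx,\dots,T^{d-1}x\in L$. Both $E$ and $E^\perp$ are invariant under $T$, and $T(tu+y)=tTu+Ty$ for all $u\in E$, $t\in\R$ and $y\in\R^d$.
\end{lemma}
\begin{proof}
Let $u\in L$. Applying \eqref{eq:R} to $u$ and $-u$ gives
\begin{equation}\label{eq:L}
\ip{Ru}{Ry}=\ip{u}{y}\qquad(y\in\R^d).
\end{equation}
Thus $z\coloneqq R(tu+y)-Ry$ satisfies $\ip{Ru}{z}=t\|u\|^2$, while $\|z\|\le|t|\|u\|$. Expanding the square gives $\|z-tRu\|^2\le0$. So $R(tu+y)=tRu+Ry$, and the same identity holds for $T$. In particular $L$ is a subspace on which $R$ and $T$ are linear.

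The sets $L_0\coloneqq\R^d$ and $L_{j+1}\coloneqq\{x\in L:Tx\in L_j\}$ form a decreasing chain of subspaces with intersection $E$. The chain is constant as soon as two consecutive terms agree, so $E=L_d$. By its definition $E$ is invariant under $T$, hence under $R$. As $R$ is a linear isometry on $E$, we have $R(E)=E$. Now \eqref{eq:L} shows that $R(E^\perp)\subseteq E^\perp$.
\end{proof}

We next build a function that detects $E$ and depends linearly on a few consecutive iterates. Choose $v_1,\dots,v_r$, with $r\le2d$, such that the pairs $(v_i,Rv_i)$ span the linear hull of the graph of $R$. Put $w\coloneqq\sum_iv_i$, $w'\coloneqq\sum_iRv_i$ and
\[
\varphi(x)\coloneqq\ip{Rx}{w'}-\ip{x}{w},\qquad\Phi(x)\coloneqq\sum_{j=0}^{d-1}\varphi(T^jx),\qquad\sigma(x)\coloneqq\sum_{j=0}^{d-1}T^jx .
\]
Since $R=2T-\Id$,
\begin{equation}\label{eq:Phi}
\Phi(x)=\bigl\langle\bar w,(\sigma(x),\sigma(Tx))\bigr\rangle,\qquad\text{where }\bar w\coloneqq(-w-w',\,2w')\in\R^{2d}.
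\end{equation}

\begin{definition}
A number $K\ge3d$ is \emph{admissible} for $(A,B)$ if, for some choice of the $v_i$,
\begin{enumerate}[(a)]
\item $\|w\|+\|w'\|\le K$, and $\|x\|\le K\Phi(x)$ for all $x\in E^\perp$;
\item $\|x\|\le K\|Tx\|$ for all $x\in(\Ker T)^\ominus$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is nonnegative and vanishes exactly on $E$. Every sufficiently large $K$ is admissible.
\end{lemma}
\begin{proof}
By \eqref{eq:R}, each term of $\varphi(x)=\sum_i(\ip{Rx}{Rv_i}-\ip{x}{v_i})$ is nonnegative, and by \eqref{eq:L} each vanishes for $x\in L$. Conversely, if $\varphi(x)=0$, then the spanning property gives $\ip{Rx}{Ry}=\ip{x}{y}$ for all $y$. Taking $y=-x$ yields $x\in L$. The first claim now follows from Lemma~\ref{lem:E}.

The functions $\Phi$ and $\|T\cdot\|$ are continuous and positively homogeneous. They are positive on the unit vectors of the closed cones $E^\perp$ and $(\Ker T)^\ominus$, respectively. The second claim follows by compactness.
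\end{proof}

\subsection{Orbits stay away from the apex}

Inequality \eqref{eq:spingarn} below goes back to Spingarn \cite{Spi85}; see also \cite[Lemma~3.6]{BDNP16}. There it is used to rule out certain infinite orbits. We turn it into an estimate by showing that each large drop in norm produces a vector that makes obtuse angles with all those produced before.

\begin{lemma}\label{lem:obtuse}
Let $D\ge2$, and let $z_0,z_1,\dots\in\R^D$ satisfy
\begin{equation}\label{eq:spingarn}
\Bigl\langle\sum_{j=1}^m\lambda_jz_j,\ \sum_{j=1}^m\lambda_j(z_{j-1}-z_j)\Bigr\rangle\le0\qquad\text{for all }m\ge1\text{ and }\lambda_1,\dots,\lambda_m\ge0 .
\end{equation}
Suppose that there are a unit vector $e$, a number $M>1$ and numbers $t_0\ge t_1\ge\dots>0$ such that
\[
\ip{e}{z_k}\ge t_k/M,\qquad\|z_k\|\le Mt_k,\qquad t_{k+1}\ge t_k/M\qquad(k\ge0).
\]
Then $t_k\ge M^{-5D}t_0$ for all $k$.
\end{lemma}
\begin{proof}
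Let $C_n\coloneqq\conv\{z_k/\ip{e}{z_k}:0\le k\le n\}$. Each $y\in C_n$ has $\ip{e}{y}=1$ and $\|y\|\le M^2$. We claim that
\begin{equation}\label{eq:claim}
t_m<M^{-4}t_n\quad\Longrightarrow\quad\text{some }y\in C_m\text{ satisfies }\ip{y}{v}<1\text{ for all }v\in C_n .
\end{equation}
The hypothesis forces $m>n$. Fix $v\in C_n$ and write $v=\sum_{k=0}^n\mu_kz_k$ with $\mu_k\ge0$. From $\sum_k\mu_k\ip{e}{z_k}=1$ we get $0<\mu\coloneqq\sum_k\mu_k\le M/t_n$. Put $\mu_k\coloneqq0$ for $k>n$ and $\lambda_j\coloneqq\sum_{k<j}\mu_k$. Then
\[
\sum_{j=1}^m\lambda_j(z_{j-1}-z_j)=\sum_{k=0}^n\mu_k(z_k-z_m)=v-\mu z_m .
\]
A positive multiple $y$ of $\sum_{j=1}^m\lambda_jz_j$ lies in $C_m$, and \eqref{eq:spingarn} gives
\[
\ip{y}{v}\le\mu\ip{y}{z_m}\le\frac{M}{t_n}\cdot M^2\cdot Mt_m<1 .
\]
Hence $\max_{v\in C_n}\min_{y\in C_m}\ip{y}{v}<1$. The minimax theorem for a bilinear function on two polytopes yields \eqref{eq:claim}.

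Suppose now that $t_k<M^{-5D}t_0$ for some $k$. Let $n_0\coloneqq0$, and let $n_{i+1}$ be the first index with $t_{n_{i+1}}<M^{-4}t_{n_i}$. By minimality $t_{n_{i+1}}\ge M^{-5}t_{n_i}$, so $n_1,\dots,n_D$ all exist. Take $y_0\in C_0$, and use \eqref{eq:claim} to choose $y_i\in C_{n_i}$ with $\ip{y_i}{y_j}<1$ for all $j<i\le D$. The $D+1$ vectors $y_i-e$ lie in $e^\perp$, and
\[
\ip{y_i-e}{y_j-e}=\ip{y_i}{y_j}-1<0\qquad(i\ne j).
\]
This contradicts the classical fact that a Euclidean space of dimension $D-1$ contains at most $D$ vectors with pairwise negative inner products.
\end{proof}

\begin{proposition}\label{prop:apex}
If $K$ is admissible, then $\|T^ny\|\ge K^{-30d}\|Ty\|$ for all $y\in E^\perp$ and $n\ge1$.
\end{proposition}
\begin{proof}
We may assume that $Ty\neq0$. The points $x_k\coloneqq T^{k+1}y$, $k\ge0$, lie in $E^\perp\cap(\Ker T)^\ominus$. By (b) and nonexpansiveness, the numbers $t_k\coloneqq\|x_k\|$ satisfy $t_k/K\le t_{k+1}\le t_k$.

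Apply \eqref{eq:skew} to $(x_{i-1},x_{j-1})$, multiply by $\lambda_i\lambda_j$ and sum. This shows that $(x_k)$ satisfies \eqref{eq:spingarn}. So do the sequences $(\sigma(x_k))$ and $(\sigma(x_{k+1}))$: since $\sigma(x_k)=x_k+\dots+x_{k+d-1}$, their inequalities are inequalities for $(x_k)$ with other nonnegative weights. Adding the two, we see that
\[
z_k\coloneqq(\sigma(x_k),\sigma(x_{k+1}))\in\R^{2d}
\]
satisfies \eqref{eq:spingarn}. Moreover $\|z_k\|\le2d\,t_k$. By \eqref{eq:Phi} and (a), we have $\ip{\bar w}{z_k}=\Phi(x_k)\ge t_k/K$ and $0<\|\bar w\|\le3K$. Lemma~\ref{lem:obtuse} therefore applies with $e=\bar w/\|\bar w\|$, $M=K^3$ and $D=2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apex}]
In view of Lemmas~\ref{lem:E} and~\ref{lem:Phi} and Proposition~\ref{prop:apex}, only the last sentence remains. Let $x\in L$. Then $2\|x\|=\|Rx-R(-x)\|\le\|R_Ax-R_A(-x)\|$. As $R_A$ preserves norms, $R_A(-x)=-R_Ax$, and hence also $R_B(-R_Ax)=-R_B(R_Ax)$. For a closed convex cone $C$, the equality $R_C(-z)=-R_Cz$ implies $\pm P_Cz\in C$ and $\pm P_{C^\ominus}z\in C^\ominus$. If $C$ is pointed with nonempty interior, this forces $z=0$. Taking $(C,z)=(A,x)$ or $(B,R_Ax)$ gives $x=0$.
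\end{proof}

\subsection{Reduction to critical cones}

For the moment, let $A,B$ be closed convex sets. Given $f\in\Fix T$, put $p\coloneqq P_Af$ and $q\coloneqq f-p$. Then $P_B(p-q)=p$. So $p\in A\cap B$, and $q$ and $-q$ are normals at $p$ to $A$ and $B$, respectively. The \emph{critical cones} at $f$ are
\[
A_f\coloneqq\R_+(A-p)\cap q^\perp,\qquad B_f\coloneqq\R_+(B-p)\cap q^\perp .
\]
We write $T_f$ and $E_f$ for the operator and the subspace $E$ of the pair $(A_f,B_f)$.

\begin{lemma}\label{lem:local}
If $A$ and $B$ are polyhedral at $p$, then $A_f$ and $B_f$ are polyhedral cones, and $T(f+h)=f+T_fh$ for all small $h$. The pairs $(A_f,B_f)$ and $(A,B)$ have the same facial subspaces.
\end{lemma}
\begin{proof}
For a polyhedron $C$ and a point $x$ with $P_Cx=p$, one has $P_C(x+h)=p+P_{C'}h$ for all small $h$, where $C'$ is the polyhedral cone $\R_+(C-p)\cap(x-p)^\perp$; see \cite[Theorem~4.1.1]{FP03}. Only the part of $C$ near $p$ matters here. Applying this to $A$ at $f$ and to $B$ at $p-q$ gives
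\[
R_A(f+h)=p-q+R_{A_f}h,\qquad R_B(p-q+h)=f+R_{B_f}h
\]
for small $h$, which proves the first statement.

Suppose that $c\in A\cap B$ and $c\pm\varepsilon h\in A$. Then $\ip{q}{c-p}=0$, so $c-p\in A_f\cap B_f$. The two numbers $\ip{q}{c-p\pm\varepsilon h}$ are nonpositive and sum to zero, so $c-p\pm\varepsilon h\in A_f$. Conversely, if $c'\in A_f\cap B_f$ and $c'\pm\varepsilon h\in A_f$, then $p+\delta c'\in A\cap B$ and $p+\delta c'\pm\delta\varepsilon h\in A$ for small $\delta>0$. Thus $U$ is unchanged, and the same argument applies to $V$.
\end{proof}

For the rest of this section, $A$ and $B$ are polyhedral cones. The next estimate is of the kind proved in \cite[Theorems~1 and~4]{PVZ}; we include the short argument for our constant.

\begin{lemma}\label{lem:rate}
For all $x\in\R^d$,
\begin{equation}\label{eq:EB}
\dist(x,\Fix T)\le2\kappa\|x-Tx\| .
\end{equation}
Any firmly nonexpansive $T$ satisfying \eqref{eq:EB} obeys $\dist(Tx,\Fix T)\le e^{-1/(8\kappa^2)}\dist(x,\Fix T)$.
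\end{lemma}
\begin{proof}
Take the Moreau decompositions $x=a+\alpha$ with respect to $A$ and $a-\alpha=b+\beta$ with respect to $B$. Then $x-Tx=a-b=\alpha+\beta$. So $\dist(a,B)$ and $\dist(\alpha,-B^\ominus)$ are at most $\|x-Tx\|$, and \eqref{eq:EB} follows from \eqref{eq:fix} and \eqref{eq:kappa}. Firm nonexpansiveness gives $\dist(Tx,\Fix T)^2\le\dist(x,\Fix T)^2-\|x-Tx\|^2$, which yields the second claim.
\end{proof}

\begin{lemma}\label{lem:conelocal}
Let $f\in\Fix T$.
\begin{enumerate}[(i)]
\item If $T$ satisfies \eqref{eq:EB} with some constant, then so does $T_f$, with the same constant.
\item $T_f(u+tf)=Tu+tf$ for all $u\in E$ and $t\in\R$, and $E+\R f\subseteq E_f$.
\item If $f\in\ri\Fix T$, then $T_f=S$.
\item $T=S$ on $E$, and $Sf=f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:local}, the sets $\Fix T_f$ and $\Fix T-f$ agree near $0$. For small $h$ we thus have $\dist(h,\Fix T_f)=\dist(f+h,\Fix T)$ and $h-T_fh=f+h-T(f+h)$. Homogeneity extends the bound to all $h$.

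(ii) For small $\varepsilon>0$ the point $(1+\varepsilon t)f$ is fixed, so Lemma~\ref{lem:E} gives $T(f+\varepsilon(u+tf))=f+\varepsilon(Tu+tf)$. This proves the formula. It shows that $E+\R f$ is a $T_f$-invariant subspace on which $2T_f-\Id$ is odd, so this subspace lies in $E_f$.

(iii) In this case $\Fix T_f$ is a subspace. By \eqref{eq:fix} it is the sum of the mutually orthogonal cones $A_f\cap B_f$ and $(A_f-B_f)^\ominus$, so both are subspaces. The cone $A_f-B_f$ is closed, being polyhedral, and hence it is a subspace too. Given $a\in A_f$, write $-a=a'-b$ with $a'\in A_f$ and $b\in B_f$. Then $b=a+a'\in A_f\cap B_f$, so $-b\in A_f$ and therefore $-a\in A_f$. Thus $A_f$ is a subspace, and by symmetry so is $B_f$. Two subspaces are their own facial subspaces, so Lemma~\ref{lem:local} gives $A_f=U$ and $B_f=V$.

(iv) Applying (ii) and (iii) at a point of $\ri\Fix T$ gives $T=S$ on $E$. For the pair $(A_f,B_f)$, which has the same $S$, this says that $T_f=S$ on $E_f$. By (ii), $f\in E_f$ and $T_ff=f$.
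\end{proof}

\subsection{The size of the constants and the induction}

Lemma~\ref{lem:local} holds on a ball whose radius can be arbitrarily small compared with $\|f\|$. We get around this by choosing $f$ suitably. We also need constants that serve all the critical cones at once.

For a finite set $G=-G\subseteq\R^d$, let $\mathcal C(G)$ be the finite family of cones $\{x:\ip{g}{x}\le0\text{ for all }g\in\Gamma\}$ with $\Gamma\subseteq G$. If $A,B\in\mathcal C(G)$, then $A_f,B_f\in\mathcal C(G)$. Indeed, $q$ is a nonnegative combination of the normals of $A$ active at $p$. We obtain $A_f$ by deleting the inactive inequalities and turning those with a positive coefficient into equations, and similarly for $B_f$.

A rational matrix or vector has \emph{height} at most $H$ if it is an integer one with entries in $[-H,H]$, divided by a positive integer not exceeding $H$. For a cone $Z=\{x:\ip{g}{x}\le0\text{ for all }g\in\Gamma\}$ with $\Gamma$ finite, Hoffman's bound \cite{Hof52} provides a constant $c_\Gamma$ such that
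\begin{equation}\label{eq:hoffman}
\dist(x,Z)\le c_\Gamma\max_{g\in\Gamma}\ip{g}{x}_+\qquad(x\in\R^d).
\end{equation}
If each $g\in\Gamma$ has height at most $H$, we may take $c_\Gamma=H(dH)^d$. To see this, clear denominators, at the cost of a factor $H$. Write $v\coloneqq x-P_Zx=\sum_i\lambda_ig_i$ with $\lambda_i\ge0$ and linearly independent $g_i$. Cramer's rule and Hadamard's inequality give $\lambda_i\le(dH)^{d-1}\|v\|$, and it remains to use $\|v\|^2=\ip{v}{x}=\sum_i\lambda_i\ip{g_i}{x}$.

\begin{proposition}\label{prop:constants}
For every finite $G=-G$ there is a number $K$ that is admissible for all pairs $A,B\in\mathcal C(G)$ and has the following property for each of them.
\begin{enumerate}
\item[\textup{(c)}] For every $x\in\R^d$ there is an $f\in\Fix T$ such that $\|x-f\|\le K^d\dist(x,\Fix T)$, and $T(f+h)=f+T_fh$ whenever $\|h\|\le\|x-f\|$.
\end{enumerate}
For $G=\Z^d\cap[-\Delta,\Delta]^d$ one can take $K\le(2d\Delta)^{O(d^3)}$, with an absolute implied constant.
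\end{proposition}
\begin{proof}
\emph{Linear pieces.} Let $F$ be a matrix whose rows are linearly independent normals from the description of $A$, and put $\Pi\coloneqq\Id-F^\top(FF^\top)^{-1}F$. We allow $F$ to be empty, with $\Pi=\Id$. By the optimality conditions, $P_A=\Pi$ on the polyhedral cone
\[
\{x:(FF^\top)^{-1}Fx\ge0,\ \Pi x\in A\}.
\]
By Carath\'eodory's theorem these cones cover $\R^d$. Doing the same for $B$ and composing, we cover $\R^d$ by finitely many polyhedral cones, called \emph{pieces}, on each of which $R$ and $T$ agree with linear maps. Let $\mathcal H$ be the finite set of normals in the inequalities $\ip{g}{x}\le0$ that describe the pieces.

\emph{Property} (c). Let $f_0$ be the fixed point nearest to $x$, and let $Z$ be the polyhedral cone of all fixed points in one piece that contains $f_0$. Given $f_i\in Z$, put $r_i\coloneqq\|x-f_i\|$ and $\mathcal H_i\coloneqq\mathcal H\cap f_i^\perp$. If some $g\in\mathcal H$ satisfies $0<|\ip{g}{f_i}|\le\|g\|r_i$, let $f_{i+1}$ be the projection of $f_i$ onto $Z\cap\mathcal H_i^\perp\cap g^\perp$. The only constraint of this cone that $f_i$ violates is $\ip{g}{\cdot}=0$. Finitely many such cones occur, so for large $K$ the bound \eqref{eq:hoffman} gives $\|f_{i+1}-f_i\|\le(K-1)r_i$, and hence $r_{i+1}\le Kr_i$.

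The span of $\mathcal H_i$ grows strictly at each step. The process therefore stops after at most $d$ steps, at a fixed point $f$ with $r\coloneqq\|x-f\|\le K^dr_0$. Let $\|h\|\le r$. If $g\in\mathcal H$ and $\ip{g}{f}>0$, then $\ip{g}{f}>\|g\|r$, and so $\ip{g}{f+h}>0$. Consequently a piece that contains $f+h$ also contains $f$. Thus $T$ is affine on the segment $[f,f+h]$, and Lemma~\ref{lem:local} gives $T(f+h)=f+T_fh$. Since $\mathcal C(G)$ is finite, this and Lemma~\ref{lem:Phi} prove the first statement.

\emph{Integer data.} Put $\Lambda\coloneqq2d\Delta$. Sums and products of two matrices of heights $H,H'$ and dimensions at most $2d$ have height at most $2dHH'$. By Cramer's rule, $(FF^\top)^{-1}$ has height $\Lambda^{O(d)}$. Hence so do the vectors in $\mathcal H$ and the matrices of $R$ and $T$ on the pieces. By \eqref{eq:hoffman}, property (c) holds with $K=\Lambda^{O(d^2)}$.

For (b), let $x\in(\Ker T)^\ominus$ lie in the piece $C$. Then
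\[
\|x\|\le\dist(x,C\cap\Ker T)\le\Lambda^{O(d^2)}\|Tx\|.
\]

For (a), Cramer's rule shows that each piece is generated by integer vectors $v$ of norm $\Lambda^{O(d^2)}$. After multiplying $v$ by the denominator of the matrix of $R$ on that piece, $Rv$ is an integer vector as well. These pairs $(v,Rv)$ span the linear hull of the graph of $R$. Choosing the $v_i$ among them makes $w$ and $w'$ integer vectors of norm $\Lambda^{O(d^2)}$.

The map $\sigma$ is obtained from $\Id$ by $d-1$ applications of the rule $\psi\mapsto\Id+\psi\circ T$. Each application multiplies the heights of the matrices and of the normals of the pieces by at most $\Lambda^{O(d)}$. So by \eqref{eq:Phi}, $\R^d$ is covered by polyhedral cones $C$ on which $\Phi$ agrees with a linear function, with all data of height $\Lambda^{O(d^2)}$. For $x\in C\cap E^\perp$, Lemma~\ref{lem:Phi} and \eqref{eq:hoffman} give
\[
\|x\|=\dist(x,E)\le\dist\bigl(x,\{y\in C:\Phi(y)\le0\}\bigr)\le\Lambda^{O(d^3)}\Phi(x).\qedhere
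\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $G$ with $A,B\in\mathcal C(G)$, taking $G=\Z^d\cap[-\Delta,\Delta]^d$ for integer data. Let $K$ be as in Proposition~\ref{prop:constants}, keep $\kappa$ fixed at its value for $(A,B)$, and set
\[
m\coloneqq\lfloor250\,\kappa^2d\log K\rfloor,\qquad\text{so that}\qquad e^{-(m-1)/(8\kappa^2)}<K^{-31d}.
\]
We prove the following claim by induction on $d-\dim E$.
\begin{quote}
For every pair in $\mathcal C(G)$ whose operator satisfies \eqref{eq:EB}, the identity $T^{n+1}x=ST^nx$ holds for all $x\in\R^d$ and all $n\ge m(d-\dim E)$.
\end{quote}
If $E=\R^d$, this is Lemma~\ref{lem:conelocal}(iv). Otherwise write $x=u+y$ with $u\in E$ and $y\in E^\perp$, and put $y_n\coloneqq T^ny$. By Lemmas~\ref{lem:E} and~\ref{lem:conelocal}(iv), $T^nx=S^nu+y_n$. So it is enough to show that $y_{n+1}=Sy_n$ for $n\ge m(d-\dim E)$. This is clear if $y_1=0$.

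Suppose that $y_1\ne0$, and let $f$ be the fixed point given by (c) for the point $y_m$. By Lemma~\ref{lem:rate} and Proposition~\ref{prop:apex},
\[
\|y_m-f\|\le K^d\dist(y_m,\Fix T)<K^{-30d}\|y_1\|\le\|y_m\|=\dist(y_m,E).
\]
Hence $f\notin E$, and Lemma~\ref{lem:conelocal}(ii) gives $\dim E_f>\dim E$. Put $h\coloneqq y_m-f$. Since $\|T_f^jh\|\le\|h\|$, property (c) gives
\[
y_{m+j}=f+T_f^jh\qquad(j\ge0).
\]
The cones $A_f,B_f$ belong to $\mathcal C(G)$, their operator satisfies \eqref{eq:EB}, and they have the same $S$. By the induction hypothesis, $T_f^{j+1}h=ST_f^jh$ for $j\ge m(d-\dim E-1)$. As $Sf=f$, the claim follows. This proves \eqref{eq:linear} with
\[
N=md\le250\,\kappa^2d^2\log K,
\]
and (iii) follows from the bound on $K$.

Finally, $S=\frac12(\Id+Q)$ with $Q\coloneqq R_VR_U$ orthogonal. Thus $S$ is normal, and $\Ker S^j=\Ker S$ for $j\ge1$. By \eqref{eq:linear},
\[
T^{N+j}x-T^{N+j+1}x=S^j(\Id-S)T^Nx\qquad(j\ge0).
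\]
If this vanishes for some $j$, then it vanishes for $j=1$. So finite convergence can take at most $N+1$ steps. Moreover, $S(\Id-S)=\frac14(\Id-Q^2)$ is zero exactly when $R_U$ and $R_V$ commute, that is, when the pair is right-angled. This gives (i). If the pair is not right-angled, take $f\in\ri\Fix T$. By Lemmas~\ref{lem:local} and~\ref{lem:conelocal}(iii), $T^j(f+h)=f+S^jh$ for all small $h$ and all $j$. This orbit converges finitely only if $h$ lies in the proper subspace $\Ker(\Id-Q^2)$, which gives (ii).
\end{proof}

\section{Counterexamples}\label{sec:examples}

In this section $e_1,e_2,e_3$ is the standard basis of $\R^3$, and subscripts on points denote coordinates. In the first example a thin wedge behaves like a plane for a long time.

\begin{example}\label{ex:wedge}
Let $k\ge1$ and $m\ge\max\{k^8,2^{20}\}$ be integers, and let
\[
A=\{x\in\R^3:x_2=0\},\qquad B=\{x\in\R^3:m|x_1-kx_2|\le x_3\}.
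\]
Then $k/2\le\kappa\le3k$, and $T^ne_1\notin\Fix T$ for all $n\le k^2\log m$.
\end{example}
\begin{proof}
Put $\theta\coloneqq\arctan(1/k)$, $\nu\coloneqq(\sin\theta,-\cos\theta,0)$ and $\varepsilon\coloneqq(\sin\theta)/m$. Then $B=\{x:|\ip{\nu}{x}|\le\varepsilon x_3\}$.

For $a\in A$ and $b=P_Ba$, the point $(b_1-kb_2,0,b_3)$ lies in $A\cap B$. Its distance from $b$ is $|b_2|\sqrt{1+k^2}$, and $|b_2|\le\|a-b\|$. So the first inequality in \eqref{eq:kappa} holds with the constant $1+\sqrt{1+k^2}\le3k$. For the second, $A^\ominus=\R e_2$, and $-B^\ominus$ is generated by $\varepsilon e_3\pm\nu$. The points $\pm e_2$ are at distance $\sin\theta$ from the plane spanned by $\nu$ and $e_3$, and within $\sin\theta+\varepsilon$ of $(\varepsilon e_3\mp\nu)\cos\theta$. The best constant therefore lies between $1/(2\sin\theta)$ and $1/\sin\theta=\sqrt{1+k^2}$. This proves the bounds on $\kappa$.

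Let $S_0$ be the Douglas--Rachford operator of the planes $A$ and $B_0\coloneqq\nu^\perp$. On $e_3^\perp$ it is a rotation through the angle $\theta$, multiplied by $\cos\theta$. Hence $\|S_0^ne_1-S_0^{n+1}e_1\|=\sin\theta\cos^n\theta$.

The cone $B$ is the orthogonal sum of a line in $B_0$ and a planar wedge around $e_3$ of half-angle $\arctan\varepsilon$. A point of the wedge's plane with nonnegative third coordinate has the same projection onto the wedge as onto some line within this angle of $\R e_3$. It follows that $\|P_Bz-P_{B_0}z\|\le\varepsilon\|z\|$ when $z_3\ge0$. As $R_A$ preserves norms and third coordinates, $\|Tx-S_0x\|\le\varepsilon\|x\|$ when $x_3\ge0$.

By \eqref{eq:skew} with $y=e_3\in\Fix T$, the third coordinate does not decrease along orbits. Induction now gives $\|T^ne_1-S_0^ne_1\|\le n\varepsilon$. For $n\le k^2\log m$ we have $\cos^n\theta\ge e^{-n/(2k^2)}\ge m^{-1/2}$, and so
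\[
\|T^ne_1-T^{n+1}e_1\|\ge\sin\theta\cos^n\theta-(2n+1)\varepsilon\ge\varepsilon(\sqrt m-2n-1).
\]
This is positive, because $\sqrt m\ge k^2m^{1/4}>k^2(2\log m+1)$.
\end{proof}

In the second example two curved boundaries cross at a right angle along the ray through $e_3$.

\begin{example}\label{ex:round}
Consider the circular cones
\[
A=\{x\in\R^3:x_1^2\le2x_2x_3,\ x_2,x_3\ge0\},\qquad B=\{x\in\R^3:x_2^2\le2x_1x_3,\ x_1,x_3\ge0\}.
\]
Then $(1,1,1)\in\Int A\cap\Int B$, and some orbit never meets $\Fix T$.
\end{example}
\begin{proof}
The first statement is clear. By \eqref{eq:fix} it gives $\Fix T=A\cap B\subseteq\R^3_+$.

Let $x=(x_1,x_2,1)$ with $x_2<0$ and with $r\coloneqq\|(x_1,x_2)\|$ small. Then $P_Ax$ is a boundary point of $A$ within distance $r$ of $e_3$. So the Moreau decomposition of $x$ has the form
\[
x=\lambda\,(\xi,\xi^2/2,1)+\mu\,(\xi,-1,-\xi^2/2),\qquad\lambda-1,\ \mu,\ \xi=O(r).
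\]
The first two coordinates give $\xi=x_1+O(r^2)$ and $\mu=-x_2+x_1^2/2+O(r^3)$. Thus
\[
R_Ax=x-2\mu\,(\xi,-1,-\xi^2/2)=(x_1+2x_1x_2,\ -x_2+x_1^2,\ 1)+O(r^3).
\]
Exchanging the first two coordinates gives the corresponding formula for $R_B$ when $x_1<0$.

Now let $x=(-s,-t,1)$, where $s>0$ is small and $\rho\coloneqq t/s\in J\coloneqq[2/3,3/2]$. Uniformly in $\rho$,
\begin{align*}
R_Ax&=(-s+2st,\ t+s^2,\ 1)+O(s^3),\\
R_BR_Ax&=(s-2st+t^2,\ t-2st+s^2,\ 1)+O(s^3).
\end{align*}
So $Tx$ is a positive multiple of $(-s',-t',1)$, where
\[
s'=s^2\Bigl(\rho-\frac{\rho^2}2\Bigr)+O(s^3),\qquad t'=s^2\Bigl(\rho-\frac12\Bigr)+O(s^3),\qquad\rho'\coloneqq\frac{t'}{s'}=\frac{2\rho-1}{\rho(2-\rho)}+O(s).
\]
The last fraction equals $3/8$ at $\rho=2/3$ and $8/3$ at $\rho=3/2$. Fix $s_0>0$ so small that, for $0<s\le s_0$, we have $0<s'<s$ for all $\rho\in J$, while $\rho'<2/3$ at $\rho=2/3$ and $\rho'>3/2$ at $\rho=3/2$.

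Start from $(-s_0,-\tau s_0,1)$ with $\tau\in J$, and let $\rho_n(\tau)$ be the ratio after $n$ steps. By homogeneity the formulas above apply for as long as the ratios stay in $J$. We construct nested compact intervals $J_n$ with $\rho_n(J_n)=J$, starting with $J_0=J$. Given $J_n$, the function $\rho_{n+1}$ is continuous on $J_n$ and takes values on both sides of $J$. It therefore maps some compact subinterval $J_{n+1}$ onto $J$. For $\tau\in\bigcap_nJ_n$, every iterate has a negative first coordinate, so none is a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In Example~\ref{ex:wedge} we have $e_3\in A\cap\Int B$, so $V=\R^3$ and the pair is right-angled. Also $\Delta=km\le m^{9/8}$, and hence $k^2\log m\ge\frac8{81}\kappa^2\log\Delta>\frac1{11}\kappa^2\log\Delta$. This proves (i). Part (ii) is Example~\ref{ex:round}.
\end{proof}

\section{Conclusion and Outlook}

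The uniform finite convergence found in \cite{DDLR} persists for polyhedral cones in every dimension, and it occurs exactly for right-angled pairs. In each fixed dimension $d\ge3$, the worst-case number of steps for such pairs has order $\kappa^2\log\Delta$ once $\Delta$ is large compared with a fixed power of $\kappa$. We do not know the correct dependence on $d$, and we have not tried to optimize the factor $d^5$.

For nonpolyhedral cones Theorem~\ref{thm:apex} still applies, but we have no characterization of finite convergence. Example~\ref{ex:round} shows that such a characterization must involve more than the facial subspaces, since there $U=V=\R^3$.

\end{document}
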